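# Dual Approximations to Convex Control Problems with Conic Constraints

Claude

*Autonomous unpublished manuscript*

Hager [6] proved that dual finite element approximations to a convex control problem converge with order $k$ on suitable grids, when the solution is piecewise smooth and the multipliers are nonnegative piecewise polynomials of degree less than $k$. We ask what order remains when the nonnegative orthant is replaced by a curved cone, such as the second-order cone or the semidefinite cone. The answer is a fraction of $k$, governed by the algebraic relations along the optimal arc.

We treat strongly convex problems with linear dynamics and conic control constraints, and we attach to each analytic arc a rational number $\theta\in(\frac12,1]$. Suppose that $\theta<1$ on an arc where strict complementarity and an independence condition hold. Then for large $k$, no choice of grid raises the order of the duality gap above $2\theta k+O(1)$. Conversely, the order $2\theta k-O(1)$, with the least $\theta$, is reached when the solution consists of finitely many nondegenerate analytic arcs whose constraint normals satisfy linear differential equations with rational coefficients. For a problem with controls in a disk and $k$ divisible by $4$, the error in the state-control pair has exact order $3k/4$. For generic arcs of semidefinite $\ell\times\ell$ multipliers with a kernel of dimension $\nu$, we find $\theta=\ell(\ell+1)/[\ell(\ell+1)+\nu(\nu+1)]$.

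Section 1 states the problem; Section 2 gives two abstract estimates; Section 3 reduces approximation in a cone to a linear interpolation problem; Section 4 determines when that problem is solvable; and Section 5 derives the convergence rates.

## 1. The Problem and Its Dual

Let $K\subset R^n$ be a closed convex cone with nonempty interior and dual cone $K^*$. Consider the problem

$$\text{minimize }\int_0^1 f(x,u,t)\,dt\quad\text{subject to}\quad \dot x=Ax+Bu,\quad x(0)=x_0,\quad Cu+e\in K^*. \tag{1.1}$$

Write $z=(x,u)$. We assume:

(i) $A,B,C,e,f$ and the first two $z$-derivatives of $f$ are continuous, and $\alpha I\le\nabla_z^2f\le\alpha^{-1}I$ for some $\alpha>0$.

A pair $(p,\lambda)\in H^1\times L^2$ is dual feasible if $p(1)=0$ and $\lambda(t)\in K$. Its associated pair $z$ and its dual value are defined by

$$\nabla_zf(z,t)=\eta\equiv(\dot p+A^\top p,\;B^\top p+C^\top\lambda), \tag{1.2}$$

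$$L(p,\lambda)=\int_0^1[f(z,t)-\eta^\top z-\lambda^\top e]\,dt-p(0)^\top x_0 .$$

We also assume that the optimality conditions have a solution:

(ii) There is a dual feasible $(p^*,\lambda^*)$ whose associated pair $z^*$ is feasible in (1.1), and $g^\top\lambda^*=0$, where $g=Cu^*+e$.

The duality gap is $\Delta(p,\lambda)=\int_0^1f(z^*,t)\,dt-L(p,\lambda)$.

Let $P_k$ denote the vector polynomials of degree less than $k$. Given a grid with at most $N$ intervals, the dual approximation maximizes $L$ over the dual feasible pairs with $p$ piecewise in $P_{k+1}$ and $\lambda$ piecewise in $P_k$. Let $\Delta^h$ be the infimum of the gap over these pairs. Let $(p^h,\lambda^h)$ be any maximizer, when one exists, and let $z^h$ be its associated pair.

For the orthant, this is the method of [6] without state constraints. Its order comes from a restricted range lemma [6, Lemma 5.5 and Corollary 5.7], which provides an accurate polynomial lying between $0$ and $\lambda^*$; see [2] for splines. This device is not available in a curved cone. If $\lambda^*(t)$ lies on an extreme ray, then everything between $0$ and $\lambda^*(t)$ lies on that ray, and a nonzero polynomial cannot in general follow a moving ray. Shifting a Taylor polynomial into the cone proves only the order $k/2$.

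Ahmadi and El Khadir [1] prove convergence of polynomial solutions and dual bounds for time-varying semidefinite programs. The count of unknowns in the first half of Lemma 4.6 is the one that Rababah [10] used to approximate curves. We know of no earlier determination of the order for curved multiplier cones.

The tools of Section 4 come from other subjects. The filtration is of Harder–Narasimhan type [7], as used in Diophantine approximation [3]. Lemma 4.3 adapts the Grauert–Mülich argument [8] and Shidlovskii's lemma [11]. Differentiating an approximant in order to bound its accuracy is a standard device for function fields [9].

Below, $c$ denotes positive constants that may depend on the problem and on $k$, but not on the grid. The letter $\kappa$ denotes constants that are also independent of $k$. The norm $\|\cdot\|$ is that of $L^2(0,1)$.

## 2. Abstract Error Estimates

We write $X\asymp Y$ if $X\le cY$ and $Y\le cX$. The first lemma is the splitting used in [6, Section 4].

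LEMMA 2.1. *For every dual feasible $(p,\lambda)$, we have*

$$\Delta(p,\lambda)\asymp\|z-z^*\|^2+\int_0^1g^\top\lambda\,dt,\qquad \|z-z^*\|\asymp\|p-p^*\|_{H^1}+\|C^\top(\lambda-\lambda^*)\|. \tag{2.1}$$

Proof. Integrating $p^\top(\dot x^*-Ax^*-Bu^*)=0$ by parts gives

$$\Delta(p,\lambda)=\int_0^1[f(z^*,t)-f(z,t)-\eta^\top(z^*-z)]\,dt+\int_0^1g^\top\lambda\,dt .$$

By (i) and (1.2), the bracket is comparable to $|z-z^*|^2$, and $|z-z^*|\asymp|\eta-\eta^*|$. Since $(p-p^*)(1)=0$, Gronwall's inequality shows that the first component of $\eta-\eta^*$ has norm comparable to $\|p-p^*\|_{H^1}$. The second component then accounts for $C^\top(\lambda-\lambda^*)$. ■

LEMMA 2.2. *If $T$ is a grid interval, $\xi\in P_k$, and $\xi(T)\subset K$, then*

$$\int_Tg^\top\lambda^h\,dt\le\int_Tg^\top\xi\,dt+\int_T(u^h-u^*)^\top C^\top(\xi-\lambda^h)\,dt. \tag{2.2}$$

Proof. Move $\lambda^h$ toward $\xi$ on $T$ alone. The derivative of $L$ in this direction is $-\int_T(\xi-\lambda^h)^\top(Cu^h+e)\,dt$, and it is nonpositive. Now substitute $Cu^h+e=g+C(u^h-u^*)$. ■

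## 3. Restricted Range Approximation

An *arc* is a closed interval $I\subset[0,1]$ together with an $m\times n$ matrix $G(t)$, where $0\le m\le n$. The rows of $G$ are the normals to $K$ at $\lambda^*(t)$. Let $\delta(t)$ be the distance from $t$ to the ends of $I$. We say that a function is analytic on $I$ if it extends analytically from the interior to a neighborhood of $I$. Each statement below lists which of the following conditions it uses.

(A1) $\lambda^*$, $g$ and $G$ are analytic on $I$, $G(t)$ has rank $m$ for every $t\in I$, and $G\lambda^*=0$.

(A2) *Nondegeneracy.* There is $\omega\in\operatorname{int}K$ such that, for all $\xi\in R^n$ and all interior $t$,

$$|g^\top\xi|\le c|G\xi|\qquad\text{and}\qquad \xi+c\,\delta(t)^{-1}\big(|G\xi|+|\xi-\lambda^*|^2\big)\,\omega\in K .$$

(A3) *Strict complementarity and independence.* On some subinterval $J_0$ of $I$,

$$|G\xi|\le c\,g^\top\xi\quad(\xi\in K),\qquad |\xi|\le c\big(|C^\top\xi|+|G\xi|\big)\quad(\xi\in R^n).$$

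(A4) $\dot G=G\Gamma$, where $\Gamma$ is a matrix of rational functions with no pole in $I$.

REMARK 3.1. For the *second-order cone* $K=\{(\xi_0,\bar\xi):\xi_0\ge|\bar\xi|\}$, let $\lambda^*=\phi\,(1,v)$ with $|v|=1$, and put $G=(1,-v^\top)$. The inequality $2\phi|\bar\xi|\le|\bar\xi|^2+\phi^2$ gives

$$\xi_0-|\bar\xi|\ge G\xi-|\bar\xi-\phi v|^2/2\phi .$$

Hence (A2) holds if $\phi\ge\delta/c$. This allows the multiplier to vanish linearly at a junction. For the constraint $|u|\le1$, written as $(1,u)\in K$, condition (A3) holds automatically.

For the *semidefinite cone*, let the columns of $W(t)$ be an analytic basis of $\ker\lambda^*(t)$, and put $G\xi=W^\top\xi W$. Then $g=W\Sigma W^\top$ with $\Sigma\succeq0$. Let $\phi$ be the least positive eigenvalue of $\lambda^*$. We have

$$\xi+\big(c|G\xi|+2|\xi-\lambda^*|^2/\phi\big)I\succeq0 .$$

This follows from a Schur complement if $|\xi-\lambda^*|\le\phi/2$, and it is obvious otherwise. So (A2) again holds if $\phi\ge\delta/c$. The first part of (A3) holds wherever $\Sigma$ is uniformly positive definite. ■

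Assume (A1) for the rest of this section and the next. Let $\mathcal M$ be the field of quotients of real analytic functions on $I$, and write $s=\tau-t$. A pair of integers $(a,b)$ is *attainable* if there is

$$q(t,\tau)=\sum_{i<k}q_i(t)s^i,\qquad q_i\in\mathcal M^n,$$

whose expansion in powers of $s$ satisfies

$$q(t,\tau)\equiv\lambda^*(\tau)\pmod{s^a},\qquad G(\tau)q(t,\tau)\equiv0\pmod{s^b}. \tag{3.1}$$

This is a finite linear system over $\mathcal M$, of Hermite–Padé type. The pair is *regularly attainable* if the $q_i$ can be chosen analytic on $I$. We define three integers:

- $\gamma$ is the largest $j\le2k$ for which $(\lceil j/2\rceil,j)$ is attainable;
- $\gamma_0$ is the largest $j\le2k$ for which $(\lceil j/2\rceil,j)$ is regularly attainable;
- $\beta$ is the largest $a\le k$ for which $(a,\gamma)$ is attainable.

The Taylor polynomial of $\lambda^*$ attains $(k,k)$ regularly. Hence $k\le\gamma_0\le\gamma$, and clearly $\beta\ge\gamma/2$.

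In the next two lemmas, $T$ is an interval of length $h$, $\delta_T=\min_T\delta$, and $\langle\cdot\rangle_T$ is the mean value over $T$.

LEMMA 3.2. *Assume (A2). Suppose that $j\ge1$ and that $(\lceil j/2\rceil,j)$ is attained by a $q$ with no pole in a closed interval $J\subset I$. If $T\subset J$ and $\delta_T\ge h/3$, then there is $\xi\in P_k$ with $\xi(T)\subset K$ and*

$$|\xi-\lambda^*|^2+g^\top\xi\le c\,h^j/\delta_T\quad\text{on }T. \tag{3.2}$$

Proof. Fix $t\in T$ and write $q=q(t,\cdot)$. By Taylor's theorem, $|Gq|+|q-\lambda^*|^2\le ch^j$ on $T$. By (A2), $\xi=q+\varepsilon\omega$ has its values in $K$ for $\varepsilon=ch^j/\delta_T$. Since $\varepsilon$ is bounded and $h^j\le c\varepsilon$, both $|\xi-\lambda^*|^2$ and $g^\top\xi\le c|G\xi|$ are at most $c\varepsilon$. ■

LEMMA 3.3. *Assume (A3). Suppose that $1\le a\le b$ and that $(a,b)$ is not attainable. Let $J\subset J_0$ be a closed interval avoiding a certain finite set. Then for all sufficiently short $T\subset J$ and all $\xi\in P_k$ with $\xi(T)\subset K$, we have*

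$$1\le c\,h^{1-a}\big\langle|C^\top(\xi-\lambda^*)|\big\rangle_T+c\,h^{1-b}\big\langle g^\top\xi\big\rangle_T . \tag{3.3}$$

Proof. The system (3.1) is inconsistent. Hence there are rows $w_i,w_i'$ over $\mathcal M$ such that

$$\sum_{i<a}w_i(t)(\xi-\lambda^*)^{(i)}(t)+\sum_{i<b}w_i'(t)(G\xi)^{(i)}(t)=1 \tag{3.4}$$

for every $\xi\in P_k$ and every $t$ that is not a pole of these rows. Let $J$ avoid the poles, and take $t\in T$.

Put $M=b+k$. Taylor's theorem and the equivalence of norms on $P_M$ give, for smooth $F$ and $i<b$,

$$|F^{(i)}(t)|\le c\,h^{-i}\langle|F|\rangle_T+c\,h^{M-i}\max_T|F^{(M)}| .$$

For $F=\xi-\lambda^*$ and for $F=G\xi$, the inverse inequality for $\xi$ bounds the last maximum by $ch^{1-k}(1+\langle|\xi-\lambda^*|\rangle_T)$. Inserting these estimates in (3.4), we get

$$1\le c\,h^{1-a}\langle|\xi-\lambda^*|\rangle_T+c\,h^{1-b}\langle|G\xi|\rangle_T+ch .$$

The last term is absorbed for small $h$. Finally, (A3) gives $|\xi-\lambda^*|\le c(|C^\top(\xi-\lambda^*)|+|G\xi|)$ and $|G\xi|\le cg^\top\xi$. Since $a\le b$, we obtain (3.3). ■

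## 4. Attainable Orders

Let $\mathcal R\subset\mathcal M$ be the field of real rational functions. For a subspace $U$ of $\mathcal R^n$, let $\mathcal MU$ be its span in $\mathcal M^n$, and define

$$r(U)=\dim_{\mathcal M}G(\mathcal MU).$$

Then $r(U+U')+r(U\cap U')\le r(U)+r(U')$. Consequently, for $\sigma\ge0$, the subspaces that maximize $\sigma\dim U-r(U)$ are closed under sums. Let $U_\sigma$ be the largest of them.

Let $\Phi$ be the greatest convex function on $[0,n]$ with $\Phi(\dim U)\le r(U)$ for all $U$. Its slopes $\mu_i=\Phi(i)-\Phi(i-1)$ are rational, nonnegative and nondecreasing. The dimension $l$ of $U_\sigma$ is the number of $i$ with $\mu_i\le\sigma$, and $r(U_\sigma)=\Phi(l)$. Any $U$ of dimension $l$ with $r(U)\le\Phi(l)$ is a maximizer, so

$$\dim U=l,\quad r(U)\le\Phi(l)\quad\Longrightarrow\quad U=U_\sigma. \tag{4.1}$$

Thus $U_\sigma$ is a right-continuous step function of $\sigma$, with jumps at the positive $\mu_i$. We define the rational numbers

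$$\mu=\min\{\sigma\ge0:\lambda^*\in\mathcal MU_\sigma\},\qquad\theta=\frac1{1+\mu}. \tag{4.2}$$

LEMMA 4.1. *We have $\mu\le m/(m+1)$. In particular, $\theta>\frac12$, and $\theta\ge\frac23$ when $m=1$.*

Proof. Put $\sigma=m/(m+1)$, $U=U_\sigma$ and $j=n-\dim U$. If $j=0$, there is nothing to prove. Otherwise $\mathcal R^n$ is not a maximizer, so $m-r(U)>\sigma j$. This forces $j\le m$, and then $m-r(U)\ge j$. The kernel of $G$ in $\mathcal MU$ therefore has dimension $n-j-r(U)\ge n-m$. Hence it is the whole kernel of $G$, which contains $\lambda^*$. ■

We now work in two settings at once.

- *Moving point.* The ground field is $F=\mathcal M$.
- *Fixed point.* Condition (A4) holds, $t\in I$ is fixed, and $F=R$.

In either case, we identify $G$ and $\lambda^*$ with their Taylor series in $s=\tau-t$, whose coefficients lie in $F$. We regard the elements of a subspace $U\subset\mathcal R^n$ as functions of $\tau$. For $j\ge0$, consider the $F[\tau]$-module

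$$Y_j=\{y\in F[\tau]^n:Gy\equiv0\pmod{s^j}\}.$$

Recall [4] that every submodule of $F[\tau]^n$ has a *reduced* basis $y_1,y_2,\dots$, that is, a basis whose leading coefficient vectors are independent. If its degrees are $d_1\le d_2\le\cdots$, then $\deg\sum\phi_iy_i=\max(\deg\phi_i+d_i)$ for all polynomials $\phi_i$. Moreover, $\sum d_i$ is the largest degree of a maximal minor of any basis matrix. In particular, elements of degree less than $d_{i+1}$ lie in the span of $y_1,\dots,y_i$, and any $l$ independent elements have degrees summing to at least $d_1+\dots+d_l$.

For a subspace $U$ of dimension $l$, let $V$ be a basis matrix of $U\cap R[\tau]^n$. This module is a direct summand of $R[\tau]^n$, so $V$ has a polynomial left inverse. Let $\deg U\ge0$ be the largest degree of a maximal minor of $V$.

LEMMA 4.2. *The module $Y_j\cap F(\tau)U$ has codimension at most $r(U)j$ in $VF[\tau]^l$. The degrees of a reduced basis of it have sum at most $\deg U+r(U)j$. Equality holds in both statements if $G(t)V(t)$ has rank $r(U)$ over $F$, which is always so for the moving point.*

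Proof. The codimension is the dimension of the image of $w\mapsto GVw \bmod s^j$. The Smith form of $GV$ over $F[[s]]$ has $r(U)$ nonzero entries, and they are all units when the rank condition holds. This proves the first claim. The module has a basis matrix $VX$ with $X$ square, and $\deg\det X$ is the codimension. The maximal minors of $VX$ are those of $V$ multiplied by $\det X$. ■

From now on, $y_1,\dots,y_n$ is a reduced basis of $Y_j$, with degrees $d_1\le\dots\le d_n$.

LEMMA 4.3. *In both settings there is $\kappa$, independent of $j$ and $t$, such that*

$$|d_i-\mu_ij|\le\kappa\qquad(1\le i\le n). \tag{4.3}$$

*If $j\ge\kappa$ and $l=\dim U_\sigma$, then $y_1,\dots,y_l$ span $F(\tau)U_\sigma$, and equality holds in Lemma 4.2 for $U_\sigma$.*

Proof. Call $l$ a *break* if $l\in\{0,n\}$ or $d_{l+1}-d_l>\kappa_0$, where $\kappa_0$ is chosen below. We claim that, at a break, $y_1,\dots,y_l$ span $F(\tau)E$ for a subspace $E\subset\mathcal R^n$ that gives equality in Lemma 4.2. For $l\in\{0,n\}$ this follows from (A1).

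For the moving point, take $\kappa_0=1$. Let $\partial$ denote differentiation in $t$ with $\tau$ held fixed, so that $\partial s=-1$. This derivation annihilates the series of $G$ and of $\lambda^*$. It does not raise degrees, and it lowers orders in $s$ by at most one. Hence $s\partial$ maps $Y_j$ into itself and raises degrees by at most one. At a break, the span of $y_1,\dots,y_l$ is therefore invariant under $\partial$. The entries of its reduced echelon basis are then annihilated by $\partial$, so they belong to $R(\tau)$. This proves the claim.

For the fixed point, the span is automatically a subspace $E$ of $\mathcal R^n$. Put $\nabla y=y'+\Gamma y$, so that $G\nabla y=(Gy)'$, and let $\chi$ be a common denominator of $\Gamma$. Then $s\chi\nabla$ maps $Y_j$ into itself and raises degrees by at most a constant $\kappa_0$. At a break, $E$ is invariant under $\nabla$. Thus $\nabla V=V\Gamma_1$, and $\Gamma_1$ has no pole in $I$ because $V$ has a polynomial left inverse. The equation $(GV)'=(GV)\Gamma_1$ shows that $GV$ has constant rank on $I$. This proves the claim in the second setting.

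Let $\Pi$ be the convex piecewise linear function with $\Pi(l)=d_1+\dots+d_l$. At a break, $y_1,\dots,y_l$ is a reduced basis of $Y_j\cap F(\tau)E$, so

$$\Pi(l)=\deg E+r(E)j\ge j\Phi(l). \tag{4.4}$$

Between consecutive breaks, the slope of $\Pi$ varies by at most $n\kappa_0$. Since $\Phi$ is convex, it follows that $\Pi\ge j\Phi-n^2\kappa_0$ on $[0,n]$.

At a vertex $l=\dim U_\sigma$ of $\Phi$, Lemma 4.2 gives $\Pi(l)\le\deg U_\sigma+j\Phi(l)$. There are finitely many $U_\sigma$, $\Pi$ is convex, and $\Phi$ is linear between its vertices. Hence $\Pi\le j\Phi+\kappa$ on $[0,n]$. Taking differences, we obtain (4.3).

For large $j$, (4.3) makes every vertex $l=\dim U_\sigma$ a break. Then (4.4) gives $r(E)j\le j\Phi(l)+\kappa$. Since $r(E)$ and $\Phi(l)$ are integers, we have $r(E)\le\Phi(l)$ for large $j$, and $E=U_\sigma$ by (4.1). ■

LEMMA 4.4. *There is $\kappa$ such that the following hold whenever $a\ge1$ and $b-a\ge\kappa$.*

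(a) *If $a+\mu(b-a)\le k-\kappa$, then $(a,b)$ is attainable. Under (A4), it is regularly attainable.*

(b) *If $\mu>0$ and $a+\mu(b-a)\ge k+\kappa$, then $(a,b)$ is not attainable.*

Proof. Put $j=b-a$.

(a) Let $U=U_\mu$ and $l=\dim U$. If $l=0$, then $\lambda^*=0$ and we take $q=0$. Otherwise $\lambda^*=Vw$ with $w$ analytic. Truncating the series of $w$ gives an element of $VF[\tau]^l$ that satisfies (3.1), but whose degree may be too high.

Any $y\in VF[\tau]^l$ can be written as $\sum_{i\le l}\phi_is^ay_i$ with $\phi_i\in F(\tau)$. Remove the polynomial parts of the $\phi_i$. This changes $y$ by an element of $s^aY_j$, so it does not change

$$\big(y\bmod s^a,\;Gy\bmod s^b\big). \tag{4.5}$$

What remains is a polynomial of degree less than $a+d_l$, and $a+d_l\le k$ by (4.3). For the moving point, this proves attainability.

Under (A4), apply the same argument at each fixed $t$. The map (4.5) has the same image on the fixed space $U\cap P_k$ as on $VR[\tau]^l$. By Lemmas 4.2 and 4.3, this image has dimension $la+r(U)j$ for every $t\in I$. So (3.1), restricted to $U\cap P_k$, is a consistent analytic linear system of constant rank. Its solution of least norm is analytic in $t$.

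(b) Suppose that $q$ attains $(a,b)$. Applying $\partial$ to (3.1), we find that

$$\partial q=s^{a-1}y,\qquad y\in Y_j,\qquad\deg y\le k-a. \tag{4.6}$$

Choose $\sigma<\mu$ so close to $\mu$ that $l=\dim U_\sigma$ satisfies $\mu_{l+1}=\mu$. By (4.3), $d_{l+1}>k-a$. Hence $y\in\mathcal M(\tau)U_\sigma$.

Let $S$ be a real polynomial matrix with kernel $U_\sigma$. Then $\partial(S(\tau)q)=0$, so $S(\tau)q(t,\tau)$ does not depend on $t$. Setting $\tau=t$, we see that $S\lambda^*$ is a real polynomial. Therefore $\lambda^*-w\in\mathcal MU_\sigma$ for some $w\in\mathcal R^n$.

Since $Gw=-G(\lambda^*-w)$, adjoining $w$ to $U_\sigma$ does not increase $r$. By the maximality of $U_\sigma$, we have $w\in U_\sigma$. Thus $\lambda^*\in\mathcal MU_\sigma$, which contradicts (4.2). ■

COROLLARY 4.5. *For all $k$, we have*

$$|\gamma-2\theta k|\le\kappa,\qquad|\beta-\theta k|\le\kappa. \tag{4.7}$$

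*Under (A4), we also have $|\gamma_0-2\theta k|\le\kappa$.*

Proof. We may take $k$ large. For $(a,b)=(\lceil j/2\rceil,j)$, the quantity $a+\mu(b-a)$ differs from $j/2\theta$ by at most one. Lemma 4.4 gives the bounds on $\gamma$ and $\gamma_0$; when $\mu=0$, the upper bound $2k$ is part of their definition.

We know that $\gamma/2\le\beta\le k$, which settles the case $\mu=0$. Suppose that $\mu>0$. The difference $\gamma-\beta$ is large because $\theta>\frac12$. So Lemma 4.4(b) gives $(1-\mu)\beta+\mu\gamma\le k+\kappa$. Since $1-2\mu\theta=(1-\mu)\theta$ and $\mu<1$, we get $\beta\le\theta k+\kappa$. ■

For a single normal, the constant can be made explicit.

LEMMA 4.6. *Suppose that $m=1$, $\lambda^*\not\equiv0$, and the entries of $G$ are linearly independent over $\mathcal R$. Then*

$$\Big|\frac\gamma2-\frac{nk}{n+1}\Big|<1,$$

*and $\gamma=2nk/(n+1)$ when $n+1$ divides $k$.*

Proof. For each $l$, the $nl$ functions $\tau^iG_j(\tau)$ with $i<l$ are linearly independent, so their Wronskian is a nonzero element of $\mathcal M$. Hence $y\mapsto Gy\bmod s^{nl}$ is a bijection on the polynomials over $\mathcal M$ of degree less than $l$.

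Let $1\le a\le k$. Take $q$ to be the Taylor polynomial of $\lambda^*$ of degree less than $a$, plus $s^ay$ with $\deg y<k-a$. We can choose $y$ so that $q$ attains $(a,a+n(k-a))$. It follows that $\gamma\ge2\lfloor nk/(n+1)\rfloor$.

Conversely, suppose that $q$ attains $(a,b)$ with $b-a\ge n(k-a+1)$. Then $y=0$ in (4.6), so $\lambda^*$ is a polynomial. The relation $G\lambda^*=0$ then contradicts independence. Therefore

$$\lfloor\gamma/2\rfloor+n\lceil\gamma/2\rceil<n(k+1).$$

The two bounds give the lemma. ■

The last lemma is needed for the semidefinite cone. Here $n=\ell(\ell+1)/2$ and $m=\nu(\nu+1)/2$.

LEMMA 4.7. *Let $X$ be a space of real symmetric $\ell\times\ell$ matrices. For all $\ell\times\nu$ matrices $W$ outside a proper algebraic set, the map $\xi\mapsto W^\top\xi W$ has rank at least $(m/n)\dim X$ on $X$.*

Proof. It suffices to find one complex $W$ with this property for the complexification of $X$. The unitary group acts unitarily and irreducibly on the complex symmetric matrices by $\xi\mapsto\Omega^\top\xi\Omega$.

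Let $W$ consist of the first $\nu$ columns of $\Omega$. Let $Q_\Omega$ be the orthogonal projection with kernel $\{\xi:W^\top\xi W=0\}$, and let $Q_X$ be the orthogonal projection onto $X$. The $Q_\Omega$ are the conjugates of one projection of rank $m$, so their mean over $\Omega$ is $(m/n)I$ by Schur's lemma. Hence $\operatorname{tr}(Q_XQ_\Omega Q_X)\ge(m/n)\dim X$ for some $\Omega$. This trace is at most the rank of $Q_\Omega$ on $X$. ■

## 5. Control and State Error

We first state the convergence rates and tabulate $\theta$. The proofs follow the remarks.

THEOREM 5.1. *Suppose that some arc satisfies (A1) and (A3), and that $\gamma<2k$ on it. Then for every grid,*

$$\Delta^h\ge c^{-1}N^{-\gamma}. \tag{5.1}$$

*If the arc also satisfies (A2) and $\gamma>k$, then for every grid with sufficiently short intervals,*

$$\|z^h-z^*\|\ge c^{-1}N^{-\beta}. \tag{5.2}$$

THEOREM 5.2. *Suppose that $[0,1]$ is divided into finitely many arcs satisfying (A1) and (A2), and that $p^*$ is analytic on each. Let $\gamma_0$ be the least of the values for these arcs. Then for all large $N$ there is a grid on which*

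$$\Delta^h\le cN^{-\gamma_0},\qquad\|z^h-z^*\|\le cN^{-\gamma_0/2}. \tag{5.3}$$

Together with Corollary 4.5, these theorems give our main result.

COROLLARY 5.3. *In the setting of Theorem 5.2, suppose that every arc also satisfies (A3) and (A4). Let $\theta$ be the least of the numbers (4.2), and suppose that $\theta<1$. Then for $k\ge\kappa$, the best order obtainable by any choice of increasingly fine grids is within $\kappa$ of $2\theta k$ for $\Delta^h$, and within $\kappa$ of $\theta k$ for $\|z^h-z^*\|$. The limitation on the order does not require (A4).*

The table uses the notation of Remark 3.1, with $\lambda^*\not\equiv0$ and $0<\nu<\ell$. The number $\rho$ is the dimension of the span of $1,v_1,\dots,v_{n-1}$ over the rational functions.

| | Cone | Arc | $\theta$ |
|---|---|---|---|
| 1. | orthant | $G$ constant | $1$ |
| 2. | second-order | $\rho=1$ | $1$ |
| 3. | second-order | $\rho\ge2$ | $\rho/(\rho+1)$ |
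| 4. | second-order | $v=(\cos t,\sin t)$ | $3/4$ |
| 5. | second-order | $v=(t,1-t)/\sqrt{t^2+(1-t)^2}$ | $2/3$ |
| 6. | semidefinite | $W=\binom{I}{Z}$, entries of $Z$ algebraically independent over $\mathcal R$ | $\dfrac{\ell(\ell+1)}{\ell(\ell+1)+\nu(\nu+1)}$ |
| 7. | semidefinite | $W=e^{t\Lambda}W_0$, $\Lambda$ diagonal with distinct sums $\Lambda_{ii}+\Lambda_{jj}$ $(i\le j)$, almost every $W_0$ | as in 6 |

Condition (A4) holds for Results 1, 4, 5 and 7. The curve in Result 5 is the optimal solution of an example in [1]. In Result 4, we can remove the constant $\kappa$.

THEOREM 5.4. *Let $v=(\cos t,\sin t)$ and $\bar x(t)=-\int_0^tv$. Consider*

$$\text{minimize }\tfrac12\int_0^1\big(|x-\bar x|^2+|u+2v|^2\big)\,dt\quad\text{subject to}\quad\dot x=u,\quad x(0)=0,\quad(1,u)\in K,$$

*where $K$ is the second-order cone in $R^3$. If $4$ divides $k$, then on uniform grids with $N$ intervals, $N$ large,*

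$$\Delta^h\asymp N^{-3k/2},\qquad\|z^h-z^*\|\asymp N^{-3k/4}.$$

*The lower bounds hold for all sufficiently fine grids.*

REMARK 5.5. When the constraint of Theorem 5.4 is written as $|u|^2\le1$, the estimates of [6] give order $k$. The loss is therefore a property of the conic dual, and not of the feasible set.

REMARK 5.6. Every analytic pair $\lambda^*\in K$, $g\in K^*$ with $g^\top\lambda^*=0$ occurs in a problem (1.1). Take $\dot x=u$, $x(0)=0$, $u\in K^*$, and

$$2f=\Big|x-\int_0^tg\Big|^2+|u-g+\lambda^*|^2 .$$

Then $u^*=g$, $p^*=0$ and $C=I$. Also, if the inequalities of (A3) hold on every closed interval interior to an arc, and the arcs cover $[0,1]$, then (2.1) makes the discrete gap coercive. In that case the maximizers exist.

REMARK 5.7. Under (A1) and (A2), Lemma 3.2 gives the local order $\gamma$ on closed intervals that avoid the ends of the arc and finitely many poles. Condition (A4) serves only to remove those poles, at the cost of $\kappa$ in the exponent. Without it, we do not claim that $\gamma_0$ is close to $\gamma$. State constraints, which are treated in [5, 6] for the orthant, are not considered here.

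Proof of Theorem 5.1. The pair $(\lfloor\gamma/2\rfloor+1,\gamma+1)$ is not attainable. Choose $J$ as in Lemma 3.3. Cut $J$, at the grid points and at additional points, into at most $cN$ intervals $T$ that are short enough for the lemma. For any admissible $\lambda$, (3.3) gives

$$\int_T\big(|C^\top(\lambda-\lambda^*)|^2+g^\top\lambda\big)\,dt\ge c^{-1}h^{\gamma+1}.$$

By convexity, the sum of $h^{\gamma+1}$ over these intervals is at least $c^{-1}N^{-\gamma}$. Since $g^\top\lambda\ge0$ everywhere, (2.1) yields (5.1).

Now suppose that $\gamma>k$, so that $\beta+1\le\gamma$. The pair $(\beta+1,\gamma)$ is not attainable. For $\beta<k$ this is the definition of $\beta$. For $\beta=k$, attainability would imply $\lambda^*\in P_k$, and hence $\gamma=2k$.

Choose $J$ interior to the arc so that Lemma 3.3 applies to $(\beta+1,\gamma)$ and Lemma 3.2 applies with $j=\gamma$. For a grid interval $T\subset J$, put

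$$E_T^2=\big\langle|u^h-u^*|^2+|C^\top(\lambda^h-\lambda^*)|^2\big\rangle_T .$$

Inserting the polynomial of Lemma 3.2 in (2.2), we get $\langle g^\top\lambda^h\rangle_T\le ch^\gamma+cE_T^2$. Then (3.3) gives

$$1\le c\,h^{-\beta}E_T+c\,h^{1-\gamma}E_T^2+ch .$$

Since $\beta\ge\gamma/2$, it follows that $E_T\ge c^{-1}h^\beta$ for small $h$. On a fine grid, the grid intervals inside $J$ cover at least half of $J$. Summing $hE_T^2$ over them and using (2.1), we obtain (5.2). ■

Proof of Theorem 5.2. Let $N'$ be an integer proportional to $N$. On an arc of length $2D$, place grid points at the distances $D(i/N')^2$, $0\le i\le N'$, from each end.

The two end intervals have length $h\le cN^{-2}$. On them, let $\lambda^I$ be the Taylor polynomial of $\lambda^*$ plus $ch^k\omega$, which has values in $K$. Their contribution to $\int(|\lambda^I-\lambda^*|^2+g^\top\lambda^I)\,dt$ is at most $ch^{k+1}\le cN^{-2k}$.

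For $i\ge1$, the $i$-th interval has $h=D(2i+1)/N'^2$ and $\delta_T=Di^2/N'^2\ge h/3$. On it, define $\lambda^I$ by Lemma 3.2 with $j=\gamma_0$. These intervals contribute at most

$$c\sum_Th^{\gamma_0+1}/\delta_T\le cN^{-2\gamma_0}\sum_{i<N'}i^{\gamma_0-1}\le cN^{-\gamma_0}.$$

Let $p^I$ be a continuous piecewise $P_{k+1}$ interpolant of $p^*$ that is exact at the grid points. Then $p^I(1)=0$ and $\|p^I-p^*\|_{H^1}\le cN^{-k}$. By (2.1), $\Delta^h\le\Delta(p^I,\lambda^I)\le cN^{-\gamma_0}$. A second application of (2.1) bounds $\|z^h-z^*\|$. ■

Proof of Result 1. If $G$ is constant, its kernel is a rational subspace containing $\lambda^*$, so $\mu=0$. In fact, the Taylor polynomial gives $\gamma_0=2k$. ■

Proof of Results 2–5. The subspace $U_0=\{y\in\mathcal R^n:Gy=0\}$ has dimension $n-\rho$, and $r(U)=1$ for every $U$ not contained in it. Hence $U_\sigma=U_0$ for $\sigma<1/\rho$, and $U_\sigma=\mathcal R^n$ for $\sigma\ge1/\rho$. If $\rho=1$, then $(1,v)\in U_0$, and $\mu=0$.

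Conversely, suppose that $\lambda^*\in\mathcal MU_0$. For the form $y_0y_0'-\bar y^\top\bar y'$, the vector $\lambda^*$ is orthogonal to all of $U_0$. So the Gram determinant of a basis of $U_0$ vanishes, and $U_0$ contains some $y\ne0$ with $y_0^2=|\bar y|^2$. Since also $y_0=v^\top\bar y$, we have $|\bar y-y_0v|^2=0$. Thus $v$ is rational and $\rho=1$. This shows that $\mu=1/\rho$ when $\rho\ge2$.

In Result 4 we have $\rho=3$, and (A4) is clear. In Result 5 we have $\rho=2$, and (A4) follows from

$$\dot v=(v_1+v_2)(1,-1)-\frac{2t-1}{t^2+(1-t)^2}\,v . \qquad ■$$

Proof of Results 6 and 7. It suffices to show that

$$r(U)\ge(m/n)\dim U\quad\text{for every }U. \tag{5.4}$$

Then $U_\sigma=\{0\}$ for $\sigma<m/n$, and $U_{m/n}=\mathcal R^n$. Hence $\mu=m/n$.

For Result 6, take a polynomial basis of $U$, and a time $t_0$ at which its values are independent. Apply Lemma 4.7 to the span of these values. The rank in that lemma is unchanged when $W$ is multiplied on the right by an invertible matrix, so we may take $W=\binom IZ$. Thus $\xi\mapsto W^\top\xi W$, restricted to $U$, has a minor of size at least $(m/n)\dim U$ that is a nonzero polynomial in $t$ and $Z$. By algebraic independence, this minor remains nonzero when $Z=Z(t)$.

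For Result 7, we have $G(t)=G(0)e^{t\Gamma}$, where $\Gamma\xi=\Lambda\xi+\xi\Lambda$. This proves (A4). In the coordinates $\xi_{ij}$, the map $\Gamma$ is diagonal with distinct entries. For almost every $W_0$, the conclusion of Lemma 4.7 holds for each of the finitely many coordinate subspaces.

Order the coordinates by the entries of $\Gamma$. Choose an echelon basis of $U$ in which the highest nonzero coordinates are distinct and equal to one. Apply $G(t)$ to each basis vector, divide by the exponential belonging to its highest coordinate, and let $t\to\infty$. The limit is the restriction of $G(0)$ to a coordinate subspace of dimension $\dim U$. A minor with a nonzero limit does not vanish identically, and (5.4) follows. ■

Proof of Theorem 5.4. The solution is $u^*=-v$, $p^*=0$, $\lambda^*=(1,v)$. By Remark 3.1, conditions (A1)–(A3) hold on $[0,1]$, and the factor $\delta^{-1}$ in (A2) is unnecessary. Write $k=4j$. Lemma 4.6 gives $\gamma=6j$.

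The functions $\tau^i$, $\tau^i\cos\tau$, $\tau^i\sin\tau$ with $i<l$ form a fundamental system for a linear differential equation with constant coefficients. Hence the Wronskians in the proof of Lemma 4.6 have no zeros, and $\gamma_0=6j$. The proof of Lemma 3.2 now gives the bound $ch^{6j}$ on every interval. By (2.1), this proves the upper estimates on uniform grids.

By Theorem 5.1, it remains to show that $\beta=3j$. Suppose that $q=(q_0,q_1,q_2)$ attains $(3j+1,6j)$. Fix a time $t$ that is not a pole, and put $w=e^{-it}(q_1+iq_2)$. As functions of $s$, we have

$$q_0=1+O(s^{3j+1}),\qquad w=e^{is}+O(s^{3j+1}),\qquad q_0-\operatorname{Re}(e^{-is}w)=O(s^{6j}).$$

Hence $y_0=s^{-3j}q_0'$ and $y=s^{-3j}(w'-iw)$ are polynomials, of degree less than $j-1$ and less than $j$ respectively. Differentiating the third relation gives

$$y_0-\operatorname{Re}(e^{-is}y)=O(s^{3j-1}).$$

The left side satisfies a differential equation with characteristic polynomial $\zeta^{j-1}(\zeta^2+1)^j$, which has order $3j-1$. It therefore vanishes identically, and $y=0$. Then $w'=iw$, which is impossible for a polynomial with $w(0)=1$. ■
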